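\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\emb}{\mathsf{N}}
\newcommand{\runs}{\mathsf{r}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Con}{C_{\mathrm{on}}}
\newcommand{\Coff}{C_{\mathrm{off}}}
\newcommand{\Po}{\Pr\nolimits^{0}}

\begin{document}

\title{\LARGE \bf The Cost of Tamper-Free Communication over Deletion Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study keyless tamper-free communication over the binary deletion channel when the eavesdropper can read the transmission and choose the deletions herself. Let $p$ be the probability that a bit survives the untampered channel, so that the Shannon capacity is of order $p$. As $p\to0$, we show that the best tamper-free rate is asymptotic to $p\ln\ln(1/p)/(2\ln(1/p))$ nats if the eavesdropper acts online, and to $p^2$ nats if she sees the whole codeword first. The second rate is the zero-undetected-error capacity of the channel. We prove that it is strictly smaller than the Shannon capacity for every $p\in(0,1)$.
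\end{abstract}

\section{Introduction}
A binary deletion channel drops each input bit independently with probability $\delta$ and delivers the remaining bits in order. We write $p=1-\delta$. Dobrushin \cite{Dob} proved a coding theorem for this channel, but no formula for its capacity $C=C(\delta)$ is known. The capacity lies between $0.1221p$ and $p$ bits \cite{MD,RC}, and it has recently been located to within a hundredth of a bit \cite{Pap}. The surveys \cite{Mit,CR} describe the history of the problem.

Asoodeh, Huang, and Chattopadhyay \cite{AHC} asked how Alice and Bob can communicate over this channel when an \emph{active} eavesdropper, Eve, may tamper with it. In their model Eve raises the deletion probability. They proposed a scheme based on probabilistic finite-state automata that detects her, at a rate of essentially zero. This leaves open how much rate has to be given up for protection against tampering. If Bob knows the block length, an Eve who only raises $\delta$ costs nothing, because he can count the symbols that arrive. The difficulty comes from an Eve who uses what she overhears.

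In our model Eve may take over the channel and delete any bits she likes. Bob must decode correctly when she is absent, and must not accept a wrong message when she is present. There is no shared key. An \emph{online} Eve decides on each bit as it passes, whereas an \emph{offline} Eve first reads the entire codeword. Let $\Con$ and $\Coff$ be the corresponding capacities in nats. We prove that, as $p\to0$,
\begin{equation}\label{eq:main1}
\Con=(1+o(1))\,\frac{p\,\ln\ln(1/p)}{2\ln(1/p)},\qquad \Coff=(1+o(1))\,p^2 .
\end{equation}
Thus $C$, $\Con$, and $\Coff$ have three different orders of magnitude. We also prove that
\begin{equation}\label{eq:main2}
0<\Coff(\delta)<C(\delta)\qquad\text{for every }\delta\in(0,1).
\end{equation}
The upper bounds hold for all schemes, including the semi-universal ones of \cite{AHC}. The lower bounds use a codebook known to Bob.

The offline problem is a classical one in another form. We show that $\Coff$ is the \emph{zero-undetected-error capacity} \cite{For,CN,ACZ} of the deletion channel. This is the best rate of the decoder that answers only when the received word is a subsequence of exactly one codeword. Diggavi and Grossglauser \cite{DG} obtained their capacity lower bounds with this decoder, and Drinea and Mitzenmacher \cite{DM} refined their analysis. For the erasure channel the analogous decoder achieves capacity \cite{PS}. For the deletion channel we know of no earlier upper bound on its rate other than $C$. By \eqref{eq:main2}, no codebook makes it optimal at any $\delta$.

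The behavior in \eqref{eq:main1} differs from what is known for keyless authentication over memoryless arbitrarily varying channels. There the capacity is either zero or the full Shannon capacity, both for an oblivious adversary \cite{KK} and, with randomized encoding, for one who observes the outputs causally \cite{BPDK}. Adversaries with a noisy view of the codeword are treated in \cite{Myopic}. Adversarial deletions are studied in \cite{GL,CDR}, where their number is bounded and they must be corrected or list-decoded.

Our offline converses rest on the observation that a subsequence decoder cannot be hurt when deleted bits are put back, although the mutual information can decrease. This is in the spirit of the auxiliary-channel converses for mismatched decoding \cite{KG} and of the monotone adversaries in community detection \cite{MPW}.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:off} and~\ref{sec:on} establish the offline and online parts of \eqref{eq:main1}. Section~\ref{sec:gap} proves the strict inequality $\Coff<C$, with two lemmas deferred to the Appendix.

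\noindent\textit{\underline{Notation}}
Logarithms are natural, and $h_b$ is the binary entropy function. A \emph{run} of a word is a maximal block of equal letters. We write $|x|$ for the length of $x$, $\runs(x)$ for its number of runs, and $x_{(a,b]}$ for $x_{a+1}\dots x_b$. We write $y\preceq x$ if $y$ is a subsequence of $x$, and $\emb(x,y)$ for the number of its embeddings in $x$. The \emph{greedy}, or leftmost, embedding matches each letter of $y$ to the first available position. It succeeds exactly when $y\preceq x$.

\section{System Model and Setup}\label{sec:model}
Fix $\delta\in(0,1)$. The channel output for an input $x$ is called a \emph{trace} of $x$ and has law
\[
\W(y|x)=\emb(x,y)\,p^{|y|}\delta^{|x|-|y|}.
\]
Let $C_n$ be the largest mutual information between an $n$-bit input and its trace. We use the facts that $C>0$ \cite{MD} and that
\begin{equation}\label{eq:Cn}
nC\le C_n\le nC+\ln(n+1);
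\end{equation}
see \cite{Dob} and \cite[Sec.~2]{CR}.

\begin{definition}[tamper-free scheme]
A scheme consists of a randomized encoder $\varphi:\M\to\{0,1\}^n$ and a deterministic decoder $\psi:\{0,1\}^*\to\M\cup\{\perp\}$, where $\perp$ is an alarm. Let $M$ be uniform on $\M$, let $X=\varphi(M)$, and let $Y$ be a trace of $X$. The scheme is $\varepsilon$-tamper-free if $\Pr(\psi(Y)\ne M)\le\varepsilon$ and
\[
\Pr\big(\psi(\widetilde Y)\notin\{M,\perp\}\big)\le\varepsilon
\]
for every strategy by which Eve selects a subsequence $\widetilde Y$ of $X$.
\end{definition}

Eve knows the scheme and $M$, and she may randomize. An offline Eve sees all of $X$. An online Eve keeps or deletes $X_i$ having seen only $X_1,\dots,X_i$. A rate $R$ is achievable if, for every $\varepsilon>0$, there are $\varepsilon$-tamper-free schemes with arbitrarily large $n$ and $|\M|\ge e^{nR}$. The suprema of the achievable rates are $\Coff$ and $\Con$, and clearly $\Coff\le\Con\le C$.

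\begin{definition}[unambiguous code]
Let $\Code\subseteq\{0,1\}^n$. A word $y$ \emph{identifies} $x\in\Code$ if $x$ is the only codeword with $y\preceq x$. The code is $\varepsilon$-unambiguous if every codeword is identified by its trace with probability at least $1-\varepsilon$.
\end{definition}

\begin{proposition}\label{prop:zue}
$\Coff$ is the supremum of the rates attained by $\varepsilon$-unambiguous codes of arbitrarily large length for every $\varepsilon>0$.
\end{proposition}
\begin{proof}
Given such a code, Bob outputs the identified codeword if there is one, and $\perp$ otherwise. Eve can never cause a wrong output.

Conversely, take an offline $\varepsilon$-tamper-free scheme with $\varepsilon$ small. Call $(m,x)$ good if every subsequence of $x$ is decoded to $m$ or $\perp$, and a trace of $x$ is decoded to $m$ with probability at least $1-\sqrt\varepsilon$. Then $(M,X)$ is good with probability at least $1-\varepsilon-\sqrt\varepsilon$. Hence at least half of the messages $m$ belong to a good pair $(m,x_m)$. A word decoded to $m$ is not a subsequence of $x_{m'}$ for any $m'\ne m$. The words $x_m$ are therefore distinct and form a $\sqrt\varepsilon$-unambiguous code.
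\end{proof}

\section{Offline tampering}\label{sec:off}
In this section we give a closed-form upper bound on $\Coff$, and then construct codes that meet it as $p\to0$.

\subsection{An upper bound}
We lengthen the runs of the trace so that the resulting word reveals almost nothing about the input.

\begin{theorem}\label{thm:upper}
For every $\delta>1/2$,
\[
\Coff(\delta)\le\ln\frac{\delta^2}{2\delta-1}=-\ln\Big(1-\frac{p^2}{\delta^2}\Big).
\]
\end{theorem}
\begin{proof}
Put $t=p/\delta<1$. Fix $x\in\{0,1\}^n$ and a set of kept positions, and let the resulting trace $y$ have $r$ runs. Suppose that run $j$ has letter $b_j$ and length $1+k_j$, and that its first symbol comes from position $f_j$ of $x$. Let $s_j$ be the position of the $k_j$th occurrence of $b_j$ in $x$ after $f_j$, with $s_j=f_j$ if $k_j=0$. Set $s_0=0$ and $s_{r+1}=f_{r+1}=n+1$. Then $f_j\le s_j<f_{j+1}$. Let $z$ be the word whose $j$th run consists of all the letters $b_j$ in $x_{(s_{j-1},s_j]}$. This run has length at least $1+k_j$, so $y\preceq z\preceq x$.

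We bound the probability $\mathsf V(z|x)$ of obtaining a given $z$. The pair $(x,z)$ determines $r$ and all $b_j$ and $s_j$. Let $m_j$ be the number of letters $b_j$ strictly between positions $s_j$ and $s_{j+1}$. None of these letters is used by $z$, so $\sum_jm_j\le n-|z|$. Once $k_j$ is given, $f_j$ is determined. The other $k_j$ kept positions of run $j$ are then among the $k_j+m_j$ occurrences of $b_j$ strictly between $f_j$ and $s_{j+1}$. Each such choice of kept positions has probability $\delta^nt^{r+\sum_jk_j}$. Hence
\begin{align*}
\mathsf V(z|x)&\le\delta^nt^r\prod_{j=1}^r\sum_{k\ge0}\binom{m_j+k}{k}t^k
=\delta^nt^r(1-t)^{-r-\sum_jm_j}\le\Big(\frac{\delta}{1-t}\Big)^nq(z),
\end{align*}
where $q(z)=t^{\runs(z)}(1-t)^{|z|-\runs(z)}$. The sum of $q$ over all words with a given first letter and a given number of runs is $1$. Thus $\sum_{|z|\le n}q(z)\le2n+1$.

Now let $\Code$ be $\frac12$-unambiguous, and let $\mathcal D_x$ be the set of words that identify $x$. These sets are disjoint, and $y\in\mathcal D_x$ implies $z\in\mathcal D_x$. Therefore
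\[
\frac{|\Code|}{2}\le\sum_{x\in\Code}\mathsf V(\mathcal D_x|x)\le(2n+1)\Big(\frac{\delta}{1-t}\Big)^n .
\]
Since $\delta/(1-t)=\delta^2/(2\delta-1)$, Proposition~\ref{prop:zue} completes the proof.
\end{proof}

\begin{remark}
On nonempty words, $q$ is proportional to the law of the two-state automaton $g_{(1-t,t)}$ in the class M2 of \cite{AHC}. At $\delta=0.95$ the theorem gives $\Coff<0.0041$ bits, whereas $C>0.0061$ bits.
\end{remark}

\subsection{Marker codes}
Our codewords consist mostly of runs that are just long enough to survive. A few runs, called \emph{markers}, are so long that even their traces do not fit into an ordinary run. The positions of the markers carry the information.

Fix $\eta\in(0,1/11)$. Let $\gamma$ be the reciprocal of an integer, so small that $\ln(1/\gamma)\ge2/\eta^3$ and
\[
\rho:=\gamma\big[(1-11\eta)\ln(1/\gamma)-1\big]>0 .
\]
These choices do not depend on $p$. Set
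\[
a=\Big\lceil\frac1p\ln\frac1{\eta\gamma}\Big\rceil,\qquad b=\Big\lceil\frac{(1+\eta)a}{p}\Big\rceil .
\]
Then $\delta^a\le\eta\gamma$, and Chebyshev's inequality gives $\Pr(\Bin(b,p)\le a)\le(1+\eta)/(\eta^2a)\le\eta$. For a multiple $k$ of $1/\gamma$, let $\mathcal W_k$ be the set of words that start with $0$ and have $k$ runs, of which $\gamma k$ have length $b$ and the rest have length $a$. Put $d=\lceil4\eta\gamma k\rceil$.

\begin{lemma}\label{lem:marker}
For large $k$ there are codes $\Code_k\subseteq\mathcal W_k$ with $|\Code_k|\ge e^{\rho k}$ and the following property. With probability tending to $1$ uniformly over the codewords, the trace has at least $k-3\eta\gamma k$ runs, and its last $k-d$ runs identify the codeword.
\end{lemma}
\begin{proof}
Send any word of $\mathcal W_k$. With probability $1-o(1)$, at most $\frac32\eta\gamma k$ runs vanish, and at most $\frac32\eta\gamma k$ markers keep $a$ or fewer symbols. Each vanished run causes at most one merger of surviving runs. So the trace has at least $k-3\eta\gamma k$ runs, and at least $(1-3\eta)\gamma k$ of them are longer than $a$. For large $k$, the word $y$ formed by its last $k-d$ runs then has at least $\ell=\lceil(1-8\eta)\gamma k\rceil$ runs longer than $a$.

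Fix such a $y$. Embed it greedily in an infinite word $X'$ that starts with $0$ and has independent run lengths, equal to $b$ with probability $\gamma$ and to $a$ otherwise. Every run of $y$ starts at the beginning of a run of $X'$ whose length has not yet been inspected. Call each of the first $\ell$ long runs of $y$ a \emph{miss} if that run of $X'$ has length $a$. Misses occur independently with probability $1-\gamma$, and each uses up at least two extra runs of $X'$. If $y$ fits into the first $k$ runs, there are at most $d/2$ misses. This has probability at most
\[
2^{\ell}\gamma^{\ell-d/2}\le2^{\gamma k}\gamma^{(1-11\eta)\gamma k}=(2/e)^{\gamma k}e^{-\rho k}.
\]
The first $k$ runs of $X'$ form a word of $\mathcal W_k$ with probability at least $1/(k+1)$, and that word is then uniform. Hence a uniform word of $\mathcal W_k$ contains $y$ with probability $o(e^{-\rho k})$.

Draw $2\lceil e^{\rho k}\rceil$ independent uniform codewords. By the union bound, the average failure probability is $o(1)$. Fix a draw for which this holds and discard the worse half.
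\end{proof}

\begin{theorem}\label{thm:off}
We have $\Coff>0$ for every $\delta\in(0,1)$, and $\Coff=(1+o(1))p^2$ as $p\to0$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:marker} and Proposition~\ref{prop:zue}, $\Coff\ge\rho/(\gamma b+a)>0$. Consequently
\[
\liminf_{p\to0}\frac{\Coff}{p^2}\ge\frac{(1-11\eta)\ln(1/\gamma)-1}{(1+\eta)\ln(1/(\eta\gamma))}.
\]
The right side tends to $1$ when $\gamma\to0$ and then $\eta\to0$. Theorem~\ref{thm:upper} gives the matching upper bound.
\end{proof}

\section{Online tampering}\label{sec:on}
Throughout this section $p$ is small and $\lambda=\ln(1/p)$. The next two subsections prove the two halves of the following result.

\begin{theorem}\label{thm:on}
As $p\to0$, we have $\Con=(1+o(1))\,\dfrac{p\ln\lambda}{2\lambda}$.
\end{theorem}

\subsection{Forging by greedy embedding}
Greedy embedding can be done online, so Eve can deliver any subsequence of the codeword that she picks in advance. We first give a criterion for her success. Let $d_H$ denote Hamming distance, put $A=1/(4p)$, and define
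\[
\Phi(x)=\min_{w\in\{0,1\}^{|x|}}\big[d_H(x,w)+A\,\runs(w)\big].
\]

\begin{lemma}\label{lem:forge}
If $\Phi(x)\ge|y|+A\,\runs(y)$, then $y\preceq x$.
\end{lemma}
\begin{proof}
Suppose that the greedy embedding fails during the $j$th run of $y$. Cut $x$ after the last matched symbol of each earlier run, which gives $j$ pieces. In the $i$th piece, flip every occurrence of the letter of the $i$th run of $y$. The number of flips is at most the length of that run, and is strictly smaller for $i=j$. Every piece is now constant, so $\Phi(x)<|y|+Aj$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:on}]
Fix $p$, and consider online $\varepsilon$-tamper-free schemes with $\varepsilon\to0$ and $n,|\M|\to\infty$. Eve generates an independent copy $(M',Y')$ of $(M,Y)$ and embeds $Y'$ greedily in $X$. She succeeds if $Y'\preceq X$ and $\psi(Y')=M'\ne M$. Hence $\Pr(Y'\preceq X)\le2\varepsilon+1/|\M|$. Since $\Phi(X)\le n+A$, Lemma~\ref{lem:forge} yields
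\begin{equation}\label{eq:budget}
\E\Phi(X)\le pn+A\,\E\runs(Y)+o(n).
\end{equation}

Let $w=w(X)$ attain the minimum in $\Phi(X)$. Let its runs have lengths $n_1,\dots,n_K$, and put $\Delta=d_H(X,w)$. Let $N_i$ be the number of positions in the $i$th run of $w$ that the channel keeps, and let $K_0$ count the indices with $N_i=0$. Let $S$ count the kept positions at which $X$ and $w$ differ. Then $\runs(Y)\le K-K_0+2S$ and $\E S=p\,\E\Delta$. Substituting in \eqref{eq:budget} gives $\frac12\E\Delta+A\,\E K_0\le pn+o(n)$, and so
\[
\E S\le2p^2n+o(n),\qquad\E K_0\le4p^2n+o(n).
\]
A run of length at most $\ell=(\lambda-2\ln\lambda)/\ln(1/\delta)$ vanishes with probability at least $p\lambda^2$. There are at most $n/\ell$ longer runs. Therefore
\begin{equation}\label{eq:fewruns}
\limsup_{n\to\infty}\frac{\E K}{n}\le\frac1\ell+\frac{4p}{\lambda^2}=(1+o(1))\frac p\lambda\qquad(p\to0).
\end{equation}

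The word $Y$ is determined by the first letter of $w$, the vector $(N_1,\dots,N_K)$, and a set of $S$ output positions to be flipped. This random subset of $\{1,\dots,n\}$ has entropy at most $nh_b(\E S/n)$. Thus, for any distribution $q$ on the nonnegative integers,
\[
I(X;Y)\le\E\sum_{i=1}^K\KL\big(\Bin(n_i,p)\,\|\,q\big)+nh_b(2p^2)+o(n).
\]
As in the duality bounds for the Poisson channel \cite{LM}, take $q(j)$ proportional to $(j+1)^{-1/2}e^{-j/\lambda}$. The normalizing sum is $O(\sqrt\lambda)$. Every atom of $\Bin(m,p)$ is $O((1+mp)^{-1/2})$, so its entropy is at least $\frac12\ln(1+mp)-O(1)$. Also $\E\ln(1+\Bin(m,p))\le\ln(1+mp)$. It follows that
\[
\KL\big(\Bin(m,p)\,\|\,q\big)\le\tfrac12\ln\lambda+mp/\lambda+O(1),
\]
with an absolute implied constant. By \eqref{eq:fewruns} and Fano's inequality,
\[
\Con\le(1+o(1))\frac p\lambda\Big(\frac12\ln\lambda+O(1)\Big)+\frac p\lambda+h_b(2p^2)=(1+o(1))\frac{p\ln\lambda}{2\lambda}.\qedhere
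\]
\end{proof}

\subsection{A matching scheme}
The scheme writes the message in the lengths of long runs, which Bob reads by thresholding, as in \cite{CS}. It then sends a hash \cite{WC} of the message together with the hash key. Disclosing a key late is an idea from \cite{PCTS}. Here a marker code protects the key, and a count of the runs stops Eve from moving the boundary between the two parts.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:on}]
Fix $\zeta\in(0,1/20)$, let $p$ be sufficiently small, and let the even integer $m$ tend to infinity.

\emph{Encoding.} Put $J=\lfloor\zeta^2\sqrt\lambda\rfloor$ and
\[
a_j=\Big\lceil\frac{\lambda+j\sqrt\lambda/\zeta}{p}\Big\rceil\quad(0\le j<J),\qquad a^*=\Big\lceil\frac{(1+\zeta)\lambda}{p}\Big\rceil\ge a_j.
\]
Choose a maximal set $\M\subseteq\{0,\dots,J-1\}^m$ in which no two words share a subsequence of length at least $(1-2\zeta)m$. Each word excludes at most $4^mJ^{2\zeta m}$ words, so $|\M|\ge4^{-m}J^{(1-2\zeta)m}$. For a message $\beta\in\M$, the \emph{data word} starts with $0$ and has $m$ runs, of lengths $a_{\beta_1},\dots,a_{\beta_m}$. Its last run is then extended to make the total length $ma^*$.

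Let $\mathbb F$ be a prime field with $m^2\le|\mathbb F|\le2m^2$, and set $f_\beta(\kappa)=\sum_i\beta_i\kappa^{i-1}$. Fix $\eta$ and $\gamma$ as in Section~\ref{sec:off}. Let $k$ be the least multiple of $1/\gamma$ with $\eta\gamma k\ge5pm$, so that $d=20pm+O(1)$. Alice draws $\kappa$ uniformly from $\mathbb F$. She appends to the data word a \emph{tag}, which is a word of $\Code_k$ encoding the pair $(\kappa,f_\beta(\kappa))$. For large $m$ the code has enough words for this. The tag has length $O(k/p^2)=O(m/p)$, so the rate is at least
\begin{equation}\label{eq:onrate}
\frac p\lambda\cdot\frac{(1-2\zeta)\ln J-\ln4}{1+\zeta+O(1/\lambda)}.
\end{equation}

\emph{Decoding.} On receiving $y$, Bob performs the following steps and outputs $\perp$ if any of them fails.
\begin{enumerate}
\item He checks that $\runs(y)>m+k-d$.
\item He checks that the last $k-d$ runs identify a tag, and reads its pair $(\hat\kappa,\hat f)$.
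\item He replaces each of the first $m-d$ runs by the index $j$ for which $pa_j$ is nearest to its length. He finds a message $\hat\beta$ that shares a subsequence of length at least $(1-\zeta)m$ with the result. By the choice of $\M$, there is at most one.
\item He checks that $f_{\hat\beta}(\hat\kappa)=\hat f$, and outputs $\hat\beta$.
\end{enumerate}
Write $y=y'y''$, where $y'$ comes from the data word and $y''$ from the tag. We have $\runs(y')\le m$ and $\runs(y'')\le k$. So if Step 1 succeeds, then $\runs(y')>m-d$ and $\runs(y'')>k-d$. In that case Step 2 reads the last $k-d$ runs of $y''$, and Step 3 reads the first $m-d$ runs of $y'$.

\emph{Tampered channel.} The word read in Step 2 is a subsequence of the true tag, so it cannot identify another tag. The candidate $\hat\beta$ is a function of $y'$, which Eve fixes before she sees anything that depends on $\kappa$. Distinct polynomials $f_\beta$ agree at fewer than $m$ points. Hence Bob accepts a wrong message with probability at most $1/m$.

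\emph{Untampered channel.} A data run vanishes with probability at most $e^{-\lambda}=p$. The means $pa_j$ are at least $\sqrt\lambda/\zeta-p$ apart, and the variances are at most $2\lambda$. By Chebyshev's inequality, the number of survivors from a run of length $a_j$ is rounded to a wrong index with probability at most $9\zeta^2<\zeta/2$. So with probability $1-o(1)$, at most $2pm$ data runs vanish, at most $\zeta m/2$ are wrongly rounded, and the event in Lemma~\ref{lem:marker} occurs. Then
\[
\runs(y)\ge(m-4pm)+(k-3\eta\gamma k)-1>m+k-d,
\]
and Steps 1 and 2 succeed. In Step 3, a data run gives its correct index unless it vanishes, merges, is wrongly rounded, is ignored, or is the last one. There are at most $6pm+\zeta m/2+d+1\le\zeta m$ such runs. Thus Bob outputs $\beta$.

Finally, $\ln J=\frac12\ln\lambda+O(1)$ for fixed $\zeta$. Letting $p\to0$ and then $\zeta\to0$ in \eqref{eq:onrate} proves the claim.
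\end{proof}

\section{The loss of rate at every deletion probability}\label{sec:gap}
Theorem~\ref{thm:upper} separates $\Coff$ from $C$ only when $\delta$ is close to $1$. This section treats all $\delta$, without computing either quantity.

\begin{theorem}\label{thm:gap}
For every $\delta\in(0,1)$, we have $\Coff(\delta)<C(\delta)$.
\end{theorem}

We argue by contradiction. Equality would give a source whose information rate cannot be pushed below $C$ by restoring deleted bits (Section~\ref{sec:robust}). The past and future of its output share only finite information (Section~\ref{sec:slack}). Now, restoring the last missing zeros of a long run makes the output far less likely given the input. To compensate, the output law must drop sharply at that run length (Section~\ref{sec:cliff}). We show in Section~\ref{sec:final} that there would be too many such drops.

\subsection{Robust sources}\label{sec:robust}
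A \emph{source} is a stationary binary process $X=(X_i)_{i\in\mathbb Z}$. Let $D=(D_i)_{i\in\mathbb Z}$ be i.i.d.\ and independent of $X$, with $\Pr(D_i=1)=p$ and $\Pr(D_i=0)=\delta$. For an interval $\mathcal I$, let $Y_{\mathcal I}$ be the word formed by the $X_i$ with $i\in\mathcal I$ and $D_i=1$.

\begin{definition}[restoration]
A restoration of order $n$ is a channel from $x\in\{0,1\}^n$ to a finite-valued triple $(L,U,Z)$ such that
\begin{enumerate}
\item $L\in\{1,\dots,n\}$, and its law does not depend on $x$;
\item given $x$ and $L$, the word $U$ is distributed as a trace of $x_{(0,L]}$;
\item $U\preceq\mathsf w(Z)\preceq x_{(0,L]}$ for a fixed word-valued function $\mathsf w$.
\end{enumerate}
A source is \emph{robust} if $I(X_{(0,n]};Z)\ge C\,\E L$ for every restoration of every order $n$.
\end{definition}

\begin{lemma}\label{lem:robust}
If $\Coff=C$, then there is an ergodic source such that both it and its time reversal are robust.
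\end{lemma}
\begin{proof}
See Appendix~\ref{app:robust}.
\end{proof}

We also need \eqref{eq:Cn} for inputs of random length.

\begin{lemma}\label{lem:length}
If $\xi$ is a random word of length at most $n$ and $U$ is its trace, then $I(\xi;U)\le C\,\E|\xi|+\ln(n+1)$.
\end{lemma}
\begin{proof}
Let $\Xi$ and $Y$ be the concatenations of $r$ independent copies of $\xi$ and of their traces. The individual traces are determined by $Y$ and their lengths, so $rI(\xi;U)\le I(\Xi;Y)+r\ln(n+1)$. Conditioning on $|\Xi|$ and using \eqref{eq:Cn} gives $I(\Xi;Y)\le rC\,\E|\xi|+2\ln(rn+1)$. Divide by $r$ and let $r\to\infty$.
\end{proof}

\subsection{Slack and the memory of the output}\label{sec:slack}
For $t\in\mathbb Z$ and $g\ge1$, define the left and right \emph{slack} at $t$ by
\begin{align*}
\sigma_g^-(t)&=\max\{s\in[0,g]:Y_{(t-g,t]}\preceq X_{(t-g,t-s]}\},\\
\sigma_g^+(t)&=\max\{s\in[0,g]:Y_{(t,t+g]}\preceq X_{(t+s,t+g]}\}.
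\end{align*}
Both are nondecreasing in $g$. Let $\sigma^-(t)$ and $\sigma^+(t)$ be their limits.

Hiding the input length will cancel the logarithm in Lemma~\ref{lem:length}. Let $G$ be uniform on $\{1,\dots,n\}$ and independent of $(X,D)$. Put
\[
U=Y_{(0,G]},\qquad\Lambda=\sigma_G^-(G),\qquad s_n=\E\ln(1+\Lambda).
\]
By stationarity, $s_n$ increases to $s_\infty=\E\ln(1+\sigma^-(0))$.

Let $Z$ be any random word with $U\preceq Z\preceq X_{(0,G]}$. Its greedy embedding in $X_{(0,n]}$ ends at a position $G-\Lambda'$ with $0\le\Lambda'\le\Lambda$. Comparison with the distribution $j\mapsto1/((j+1)(j+2))$ gives $H(G|X_{(0,n]},Z)\le H(\Lambda')\le1+2s_n$. By the chain rule,
\begin{equation}\label{eq:hide}
I(X_{(0,n]};Z)\le I(X_{(0,n]},G;Z)-\ln n+1+2s_n .
\end{equation}

\begin{lemma}\label{lem:slack}
For a robust source, $s_\infty<\infty$ and $I(Y_{(-\infty,0]};Y_{(0,\infty)})<\infty$.
\end{lemma}
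\begin{proof}
See Appendix~\ref{app:slack}.
\end{proof}

\subsection{Long runs in the output}\label{sec:cliff}
From now on, assume that $\Coff=C$ and let $X$ be the source of Lemma~\ref{lem:robust}. Applying Lemma~\ref{lem:slack} in both directions shows that all slacks $\sigma^\pm(t)$ are almost surely finite. The pair $(X,D)$ is ergodic, because $X$ is ergodic and $D$ is i.i.d.\ and independent of $X$.

Let $0<\tau_1<\tau_2<\cdots$ be the kept positive positions, and put $\tau_0=0$. Let $Q(y)$ be the probability that $Y_{(0,\infty)}$ begins with $y$. Under $\Po=\Pr(\,\cdot\,|D_0=1)$, the two-sided sequence of kept symbols is stationary with block probabilities $Q$.

A \emph{context} is a pair $(u,v)$ of a left-infinite and a right-infinite word. For $j\ge0$, let $\mu_j$ be the law under $\Po$ of the context
\[
c_j=\big(Y_{(-\infty,0]},\,Y_{(\tau_j,\infty)}\big).
\]
The two marginals of $\mu_j$ do not depend on $j$. Let $\pi$ be their product. Conditioning on $D_0$ adds at most $\ln2$ to a mutual information. So Lemma~\ref{lem:slack} and data processing give a finite $K$ with
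\begin{equation}\label{eq:K}
\KL(\mu_j\|\pi)\le\KL(\mu_0\|\pi)\le K\qquad\text{for all }j.
\end{equation}
For $m\ge0$, define
\[
\nu_m(\cdot)=\Po\big(c_m\in\cdot\,,\ Y_{(0,\tau_m]}=0^m\big),\qquad F_m=\Big(\frac\delta p\Big)^m\frac{d\nu_m}{d\pi}.
\]
The density exists because $\nu_m\le\mu_m$, and it lies in $L\log L(\pi)$ by \eqref{eq:K}.

We use the following theorem of Cairoli \cite{Cai}. Let $(\mathcal F_a)$ and $(\mathcal G_b)$ be filtrations generating the two factors of a product probability space, and let $\E[|f|\ln^+|f|]<\infty$. Then $\E[f|\mathcal F_a\otimes\mathcal G_b]\to f$ almost surely as $\min(a,b)\to\infty$. It follows that, for $\pi$-almost every $(u,v)$ and all $m$,
\begin{equation}\label{eq:cairoli}
\frac{Q(u'0^mv')}{Q(u')Q(v')}\longrightarrow\Big(\frac p\delta\Big)^mF_m(u,v)
\end{equation}
as the suffix $u'$ of $u$ and the prefix $v'$ of $v$ both grow without bound.

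Next we describe the runs of zeros that the input can place inside $c_j$. Work on the event $D_0=1$. Let $M_j$ be the number of zeros of $X$ in
\[
\mathcal I_j=\big(-\sigma^-(0),\ \tau_j+\sigma^+(\tau_j)\big].
\]
Let $R_j$ be the least $R\ge\tau_{j+1}$ for which $\sigma_R^-(0)=\sigma^-(0)$ and $\sigma^+_{R-\tau_j}(\tau_j)=\sigma^+(\tau_j)$. For $a,b\ge R_j$, write
\[
x=X_{(-a,b]},\qquad u'=Y_{(-a,0]},\qquad v'=Y_{(\tau_j,b]}.
\]
The interval $\mathcal I_j$ is exactly the gap between the leftmost embedding of $u'$ and the rightmost embedding of $v'$ in $x$. So every embedding of $u'0^{M_j}v'$ uses precisely the zeros of $\mathcal I_j$ for its middle part. Keeping any $m$ of these zeros gives
\begin{equation}\label{eq:count}
\emb(x,u'0^mv')\ge\binom{M_j}{m}\emb(x,u'0^{M_j}v')>0,\qquad0\le m\le M_j.
\end{equation}

For $R\ge R_j$ and $m\le M_j$, the \emph{$m$-rewriting} changes $D$ on $(-R,R]$ as follows. It keeps the leftmost embedding of $Y_{(-R,0]}$ in that interval, the first $m$ zeros of $\mathcal I_j$, and the rightmost embedding of $Y_{(\tau_j,R]}$, and it deletes everything else. Afterwards the trace of $x$ is $u'0^mv'$ for all $a,b\ge R$. Given $j$, $m$, and $R$, the new pattern depends only on the restriction of $(X,D)$ to $(-R,R]$. On any event where that restriction is constant, the rewriting is injective and multiplies probabilities by a constant, which is at least $(p\delta)^{2R}$.

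\begin{lemma}\label{lem:cliff}
There is a constant $B\ge1$ such that, $\Po$-almost surely, for all $j$,
\[
\binom{M_j}{m}F_{M_j}(c_j)\le B\,F_m(c_j),\qquad0\le m\le M_j .
\]
\end{lemma}
\begin{proof}
Choose $B$ with $\frac12\ln B>6+2s_\infty+\ln(2/p)$, and suppose that the statement fails. Then there are $j$, $R$, $m<M$, and an event $\mathcal A\subseteq\{D_0=1\}$ of positive probability with the following properties. On $\mathcal A$ we have $R_j=R$ and $M_j=M$, the restriction of $(X,D)$ to $(-R,R]$ is constant, \eqref{eq:cairoli} holds at $c_j$, and $\binom MmF_M(c_j)>BF_m(c_j)$.

Put $\imath(x;y)=\ln(\W(y|x)/Q(y))$. By \eqref{eq:cairoli} and \eqref{eq:count}, on $\mathcal A$ we have
\begin{equation}\label{eq:drop}
\imath(x;u'0^Mv')\le\imath(x;u'0^mv')-\ln B
\end{equation}
for all sufficiently large $a$ and $b$. After shrinking $\mathcal A$, we may assume that this holds for all $a,b\ge R'$, where $R'\ge R$ is fixed. Let $\mathcal E$ and $\mathcal E'$ be the images of $\mathcal A$ under the $m$-rewriting and the $M$-rewriting. They have probabilities $\alpha,\alpha'>0$. The induced bijection $\phi:\mathcal E\to\mathcal E'$ multiplies probabilities by $\alpha'/\alpha$.

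We now build a restoration that makes a single change. Given $G=g$, let $\mathcal S$ be the set of $t\in[R',g-R']$ such that $(X,D)$, viewed with $t$ as the origin, lies in $\mathcal E$. If $|\mathcal S|\ge\alpha g/2$, apply $\phi$ at a uniformly chosen point of $\mathcal S$. Otherwise do nothing. Let $D'$ be the resulting pattern, and let $Z$ be the word that it keeps from $X_{(0,G]}$. Then $U\preceq Z\preceq X_{(0,G]}$. Hence the conditional law of $(G,U,Z)$ given $X_{(0,n]}$ is a restoration; on inputs of probability zero we take $Z=U$.

By the ergodic theorem, the change is made with probability tending to $1$. So \eqref{eq:drop} gives, for large $n$,
\begin{equation}\label{eq:gain}
\E\,\imath(X_{(0,G]};Z)\le\E\,\imath(X_{(0,G]};U)-\tfrac12\ln B.
\end{equation}
Given $G=g$, the law of $(X,D')$ has a density with respect to the law of $(X,D)$ that is at most
\[
f_g=1+\frac{2}{\alpha'g}\,\#\{t\in(0,g]:(X,D)\text{ viewed from }t\text{ lies in }\mathcal E'\}.
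\]
The functions $f_g$ are uniformly bounded and tend to $3$ almost surely. The divergence between the two laws is thus at most $\E[f_g\ln f_g]\to3\ln3<4$. By data processing, for large $n$ the law of $(X_{(0,n]},G,Z)$ has divergence at most $4$ from that of $(X_{(0,n]},G,U)$. Using $Q/(n+1)$ as a reference distribution on words of length at most $n$, we obtain
\[
I(X_{(0,n]},G;Z)\le\E\,\imath(X_{(0,G]};Z)+4+\ln(n+1).
\]
Together with robustness, \eqref{eq:hide}, and \eqref{eq:gain}, this gives
\begin{equation}\label{eq:almost}
C\,\E G\le\E\,\imath(X_{(0,G]};U)-\tfrac12\ln B+6+2s_\infty .
\end{equation}

Finally, $U=y$ holds exactly when $Y_{(0,\infty)}$ begins with $y$ and $\tau_{|y|}\le G<\tau_{|y|+1}$. The gap $\tau_{|y|+1}-\tau_{|y|}$ has mean $1/p$ and is independent of the first condition. Hence $\Pr(U=y)\le Q(y)/(np)$, and Lemma~\ref{lem:length} gives
\[
\E\,\imath(X_{(0,G]};U)\le I(X_{(0,G]};U)-\ln(np)\le C\,\E G+\ln(2/p).
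\]
With \eqref{eq:almost}, this contradicts the choice of $B$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:gap}}\label{sec:final}
Call $M$ a \emph{cliff} of a context $c$ if $\binom MmF_M(c)\le BF_m(c)$ for all $0\le m\le M$. Lemma~\ref{lem:cliff} supplies one cliff for each $c_j$. We use \eqref{eq:K} to find a single context with many cliffs.

\begin{proof}
A constant source is not robust, so $\theta=\Pr(X_0=0)/p$ is positive. Under $\Po$, the law of $(\sigma_g^+(\tau_j))_{g\ge1}$ does not depend on $j$, and $\tau_j/j\to1/p$. By the ergodic theorem,
\begin{equation}\label{eq:lln}
M_j/j\to\theta\quad\text{and}\quad R_j/j\to1/p\quad\text{in probability.}
\end{equation}

We first show that there is a constant $\Gamma$ with
\begin{equation}\label{eq:floor}
\Po\big(F_{M_j}(c_j)<e^{-\Gamma j}\big)\to0 .
\end{equation}
Let $R=\lceil2j/p\rceil$, fix $M\le2R$, and put $\mathcal H=\{F_M<e^{-\Gamma j}\}$. Split the event
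\[
\{D_0=1,\ R_j\le R,\ M_j=M,\ c_j\in\mathcal H\}
\]
into at most $4^{2R}$ parts according to the restriction of $(X,D)$ to $(-R,R]$. On each part, apply the $M$-rewriting and move the origin to the left endpoint of $\mathcal I_j$. The image lies in $\{D_0=1,\ c_M\in\mathcal H,\ Y_{(0,\tau_M]}=0^M\}$. So the original event has $\Po$-probability at most
\[
\Big(\frac4{p\delta}\Big)^{2R}\nu_M(\mathcal H)\le\Big(\frac4{p\delta^2}\Big)^{2R}e^{-\Gamma j}.
\]
Summing over $M$ and using \eqref{eq:lln} proves \eqref{eq:floor} for large $\Gamma$.

Now fix an integer $k$ and let $N\to\infty$. For $k<i\le2k$, let $\mathcal H_i$ be the set of contexts $c$ that have a cliff $M$ with
\[
|M-\theta iN|\le\theta N/4\quad\text{and}\quad F_M(c)\ge e^{-2\Gamma kN}.
\]
By Lemma~\ref{lem:cliff}, \eqref{eq:lln}, and \eqref{eq:floor}, we have $\mu_{iN}(\mathcal H_i)\ge1/2$ for large $N$. Data processing in \eqref{eq:K} then gives $K\ge\frac12\ln(1/\pi(\mathcal H_i))-1$. That is,
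\[
\pi(\mathcal H_i)\ge\omega:=e^{-2K-2},
\]
and $\omega$ does not depend on $k$. The contexts that lie in at least $\omega k/2$ of the sets $\mathcal H_i$ therefore have $\pi$-measure at least $\omega/2$. Since $\int F_0\,d\pi=1$, one such context $c$ satisfies $F_0(c)\le4/\omega$.

List the corresponding cliffs of $c$ in increasing order. Each is at least $\theta kN$, and consecutive ones differ by at least $\theta N/2$. The function $(1+M/e')^{e'}$ is increasing in both $M$ and $e'$. So consecutive cliffs $M$ and $M+e'$ satisfy
\[
\binom{M+e'}{M}\ge\Big(1+\frac M{e'}\Big)^{e'}\ge(2k)^{\theta N/2}.
\]
Apply the cliff inequality with $m=0$ at the first cliff, and with $m$ equal to the preceding cliff at each later one. At the last cliff we obtain
\[
e^{-2\Gamma kN}\le\frac{4B^k}{\omega}\,(2k)^{-(\omega k/2-1)\theta N/2}.
\]
Letting $N\to\infty$ gives $(\omega k/2-1)\,\theta\ln(2k)\le4\Gamma k$. This is false for large $k$, so $\Coff\ne C$.
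\end{proof}

\section{Conclusion and future work}
We found the sharp high-deletion asymptotics of the tamper-free capacity against online and offline eavesdroppers. We also showed that offline protection, or equivalently subsequence decoding, loses rate at every deletion probability. Several questions remain.
\begin{itemize}
\item Theorem~\ref{thm:gap} gives no numerical lower bound on $C-\Coff$. The order of this gap as $\delta\to0$ is open.
\item We have $\Coff<\Con<C$ for $\delta$ close to $1$, but we do not know whether both inequalities hold for all $\delta$.
\item Our codes come from random and greedy selection. It would be useful to attain \eqref{eq:main1} with efficient decoders, or with decoders that store only small automata, as in \cite{AHC}.
\end{itemize}

\appendices
\section{Proof for Lemma~\ref{lem:robust}}\label{app:robust}
We begin by applying one restoration of order $n$ repeatedly. Let $X$ be any random binary sequence, and let $t_0$ be independent of it. For $i=1,\dots,r$, apply the restoration with fresh randomness to $\xi_i=X_{(t_{i-1},t_{i-1}+n]}$. Call the result $(L_i,U_i,Z_i)$, and set $t_i=t_{i-1}+L_i$. The $L_i$ are i.i.d.\ and independent of $(X,t_0)$. Given $X$ and all the $t_i$, the $U_i$ are independent traces of the blocks $X_{(t_{i-1},t_i]}$. Conditioning on $t_{i-1}$ shows that $H(Z_i|X,Z_1,\dots,Z_{i-1})\ge H(Z_i|\xi_i)$. Hence
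\begin{equation}\label{eq:chain}
I(X;Z_1,\dots,Z_r)\le\sum_{i=1}^rI(\xi_i;Z_i).
\end{equation}
For a source law $P$, write $I_P$ for the value of $I(X_{(0,n]};Z)$ under $P$. It is continuous and concave in $P$.

\emph{A robust source.} By Proposition~\ref{prop:zue}, there are $o(1)$-unambiguous codes of lengths $N\to\infty$ and sizes $e^{NC-o(N)}$. Extend a uniform codeword periodically to a sequence $X$, and let $t_0$ be uniform on $\{0,\dots,N-1\}$. The shift of $X$ by $t_0$ has a stationary law $P_N$. Pass to a subsequence along which $P_N$ converges weakly to a law $P$.

Fix a restoration and $\varepsilon>0$, and take $r=\lfloor(1-\varepsilon)N/\E L\rfloor$ above. Each $t_i$ is uniform modulo $N$ and independent of $X$, so the right side of \eqref{eq:chain} equals $rI_{P_N}$. With probability $1-o(1)$ we have $(1-2\varepsilon)N\le t_r-t_0\le N$. On this event the blocks are disjoint modulo $N$. Discard the block containing position $N$, if there is one. Reveal $t_0$, $t_r$, the index and endpoints of the discarded block, and all codeword symbols outside the remaining blocks. Off this event, reveal nothing. The side information has entropy at most $2\varepsilon N+O(\ln N)$.

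Arrange the revealed symbols and the remaining words $\mathsf w(Z_i)$ in their order within the codeword. The result is a subsequence of the codeword. It also contains a trace of the codeword, made of the corresponding $U_i$ and independent traces of the revealed parts. So it identifies the codeword with probability $1-o(1)$. Fano's inequality gives
\[
NC-o(N)\le rI_{P_N}+2\varepsilon N .
\]
Letting $N\to\infty$ and then $\varepsilon\to0$ yields $I_P\ge C\,\E L$. Thus $P$ is robust. The reversed codes are also unambiguous, so the reversal of $P$ is robust too.

\emph{An ergodic choice.} Let $\mathcal K$ be the set of source laws that are robust in both directions. It is nonempty, compact, and convex, so it has an extreme point. The ergodic laws are the extreme points of the set of all stationary laws. It therefore suffices to prove that if $\alpha P'+(1-\alpha)P''$ is robust, with $P',P''$ stationary and $0<\alpha<1$, then $P'$ is robust.

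Suppose instead that some restoration has $I_{P'}<C\,\E L$. Define a restoration of order $rn$ as follows. Given the input, draw the label of the mixture component from its posterior law, and include it in the output. If the label is that of $P'$, run the chain above from $t_0=0$ and output $Z_1,\dots,Z_r$, with length $t_r$. Otherwise, draw an independent length with the law of $t_r$, and output it together with a trace of the prefix of that length. By \eqref{eq:chain} and \eqref{eq:Cn}, the mutual information is at most
\[
\ln2+\alpha rI_{P'}+(1-\alpha)\big(rC\,\E L+\ln(rn+1)\big).
\]
For large $r$ this is less than $rC\,\E L$, which contradicts the robustness of the mixture.\qed

\section{Proof for Lemma~\ref{lem:slack}}\label{app:slack}
Implied constants here depend only on $\delta$. In mutual informations we write $X$ for the whole source, since each output below depends on it only through the relevant finite window. Taking $Z=U$ in \eqref{eq:hide} and applying Lemma~\ref{lem:length} gives
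\begin{equation}\label{eq:IU}
I(X;U)\le C\,\E G+2+2s_n .
\end{equation}

\emph{Long windows have many runs.} Fix an integer $\kappa\ge4$ with $h_b(2/\kappa)\le C/2$. For $T\ge1$, let $\epsilon_T$ be the probability that $(01)^T\not\preceq X_{(0,\kappa T]}$. A word with this property has at most $2T$ runs, so there are at most $2e^{\kappa TC/2}$ such words. Apply robustness to the plain trace of $X_{(0,\kappa T]}$, and condition on whether the property holds. By \eqref{eq:Cn},
\[
\kappa TC\le2+\epsilon_T\,\kappa TC/2+(1-\epsilon_T)\,\kappa TC+\ln(\kappa T+1).
\]
Hence $\epsilon_T=O(\ln(T+1)/T)$.

\emph{Large slack is unlikely.} Let $V=Y_{(G,G+T]}$, and let $\chi$ be the indicator that $U(01)^T\preceq X_{(0,G]}$. Put $Z=(U,1)$ if $\chi=1$, and $Z=(U,0,V)$ otherwise. Since $V\preceq(01)^T$, this is a restoration with $L=G+T$, where $\mathsf w(Z)$ is $U(01)^T$ or $UV$, respectively. Given $(X,G,U)$, the word $V$ is a fresh trace of $T$ input bits. Therefore
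\[
C(\E G+T)\le I(X;Z)\le I(X;U)+\ln2+\Pr(\chi=0)\,C_T .
\]
By \eqref{eq:IU} and \eqref{eq:Cn},
\[
\Pr(\chi=1)\le\frac{3+2s_n+\ln(T+1)}{CT}.
\]
If $\Lambda\ge\kappa T$ and $(01)^T\preceq X_{(G-\kappa T,G]}$, then $\chi=1$. So $\Pr(\Lambda\ge\kappa T)\le\Pr(\chi=1)+\epsilon_T$. It follows that $\Pr(\Lambda\ge t)=O((1+s_n)t^{-1/2})$ for all $t\ge1$. By Jensen's inequality,
\[
e^{s_n/4}\le\E(1+\Lambda)^{1/4}=O(1+s_n).
\]
Each $s_n$ is finite, so this bounds $s_n$ uniformly in $n$. Thus $s_\infty<\infty$.

\emph{Past and future.} Let $G'$ be an independent copy of $G$, and put $U'=Y_{(G,G+G']}$. Then $Z=(U,U')$ is a restoration with $L=G+G'$. By stationarity, $H(U')=H(U)$ and
\[
H(U'|X,U)\ge H(U'|X,U,G)=H(U|X).
\]
Robustness now gives
\[
2C\,\E G\le I(X;U,U')\le2I(X;U)-I(U;U'),
\]
so $I(U;U')\le4+4s_\infty$ by \eqref{eq:IU}. The pair $(U,U')$ has the law of $(Y_{(-G,0]},Y_{(0,G']})$. For fixed $m$, as $n\to\infty$, the last $m$ letters of $U$ and the first $m$ letters of $U'$ converge jointly in law to those of $Y_{(-\infty,0]}$ and $Y_{(0,\infty)}$. The same bound therefore holds for these finite pieces. Letting $m\to\infty$ gives $I(Y_{(-\infty,0]};Y_{(0,\infty)})\le4+4s_\infty$.\qed

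\end{document}
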